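# The Exact Limit of Active Learning in Multi-Community Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study community detection in the stochastic block model (SBM) when a learner may query the labels of a fraction $\alpha$ of the nodes, sequentially and with unlimited computation. The model is assortative or disassortative, with diverging degree, bounded signal-to-noise ratio, and any fixed number of possibly unequal or overlapping communities. We determine the limiting optimal error for all but countably many $\alpha$. It is the value of a stopping problem for a single node, in which the information supplied by the graph is set by the global maximizers of a replica-symmetric potential. The formula holds across first-order phase transitions, where a few extra labels change the whole posterior. We derive two sharp thresholds below the label-free recovery threshold. With many equal communities, recovery is all-or-nothing in $\alpha$, and chosen labels are no better than random ones. With one small community and signal-to-noise ratio $\lambda\to\infty$, a fraction $(1+o(1))/(\lambda\ln\lambda)$ of chosen labels is necessary and sufficient, while no vanishing fraction of random labels helps.

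## I. Introduction

Community detection asks for the hidden groups of a network, given its edges. The stochastic block model [1] is the standard setting in which to study its limits. When the degree diverges and the signal-to-noise ratio stays bounded, these limits are described by the maximizer of a finite-dimensional potential [3]–[5].

With two symmetric communities, the maximizer moves continuously. With five or more communities, or two very unequal ones, it can jump [4], [6]. Near such a *first-order transition*, the optimal estimator is far better than message passing.

Gadde, En Gad, Avestimehr and Ortega [2] showed that querying a few well-chosen labels permits exact recovery of two communities below the clustering threshold. They proposed extending the study to more communities and to overlapping ones. We take up that question in the regime where the graph leaves a positive fraction of the nodes in doubt: *for a given budget of labels, what is the smallest error that any adaptive learner can achieve?*

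Our main result is an exact formula. It says that an optimal learner alternates between two steps: select nodes using only their individual posterior marginals, and let the posterior move to the global maximizer of an updated potential. A number of rounds independent of the graph size comes arbitrarily close to the optimum. The result is information-theoretic, and we make no claim about running time.

The difficulty is that the queried set may be any function of the graph and the earlier answers. This destroys the independence on which cavity and interpolation arguments rely. We show that the posterior nevertheless keeps its Gaussian local structure, its entropy formula and its global stability under every learner. We then prove a comparison principle for the potential, whose matrix argument is only partially ordered.

**Prior work.** Randomly revealed labels are treated in [3], [8]–[10]. Heuristics for choosing nodes appear in [11]. Bounds for exact recovery with chosen labels appear in [2], and in [12] for a geometric model. Queries for edges are studied in [13]. Closest to our setting, Cui, Saglietti and Zdeborová [14] use the non-rigorous replica method to count unusually informative sets of labels. We know of no published exact limit for sequential label queries in this regime.

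Our proofs use random pinning [15], the second-moment argument for random projections [16], and interpolation [18]. The idea that many replicas make a free energy concentrate well enough for a union bound is due to Subag and to Chen, Panchenko and Subag [17].

## II. Background and Main Result

Matrices carry the Frobenius inner product and the semidefinite order. We write $Z=Z_+-Z_-$ for the positive and negative parts of a symmetric matrix, and $\operatorname{avg}$ for a uniform average.

**Definition 1 (Stochastic Block Model).** Fix a distribution $\pi$ of full support on $[k]$, vectors $\xi_1,\dots,\xi_k$ that affinely span $\mathbb R^r$, and a sign $\omega$. Let $p=p_n$ satisfy $np(1-p)\to\infty$. The labels $\sigma_1,\dots,\sigma_n$ are i.i.d. with law $\pi$. Given the labels, each edge $uv$ of $G$ is present independently with probability
$$p+\omega\sqrt{p(1-p)/n}\;\langle\xi_{\sigma_u},\xi_{\sigma_v}\rangle .$$
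We put $\Sigma=\sum_a\pi_a\xi_a\xi_a^\top$.

This includes the symmetric $k$-community model of either sign, unequal communities, and a planted dense subgraph. Membership vectors $\xi_a$ give overlapping communities.

**Definition 2 (Active Learner).** A learner knows the parameters, sees $G$, queries at most $\alpha n$ labels sequentially, and outputs a labeling. It may be randomized. The smallest expected fraction of mislabeled nodes is $e_n(\alpha)$.

The formula concerns one node, with label $\sigma\sim\pi$ and vector $\xi=\xi_\sigma$. For $R\succeq0$, *channel $R$* outputs a sample of $N(R\xi,R)$. The posterior given the output $y$ is
$$\mathrm{post}_a(y,R)\propto\pi_a\exp\big(\langle\xi_a,y\rangle-\tfrac12\xi_a^\top R\xi_a\big).$$
The sum of independent outputs of channels $R$ and $R'$ is a sufficient statistic, and is an output of channel $R+R'$.

**Definition 3 (Schedule).** A schedule consists of:

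- matrices $0=Q_0\preceq\dots\preceq Q_J$;
- a process $Y_0=0,Y_1,\dots,Y_J$ whose increments are, given $\sigma$, independent outputs of the channels $Q_{j+1}-Q_j$;
- a randomized stopping time $\tau\in\{0,\dots,J,\infty\}$ of this process, at which the label is queried.

The *belief* $m_j$ is $\delta_\sigma$ if $\tau\le j$, and $\mathrm{post}(Y_j,Q_j)$ otherwise. The *cost* is $\mathbb P(\tau<\infty)$ and the *error* is $\mathbb E[1-\max_a m_J(a)]$.

Let $H_j(R)$ be the conditional entropy of $\sigma$ given $m_j$ and a fresh output of channel $R$. Let $C_j(R)$ be the expected conditional covariance of $\xi$ given the same data. The *potential* at step $j$ is
$$\Phi_j(R)=H_j(R)-\tfrac14\|\Sigma-Q_j-R\|^2,\qquad R\succeq0 .$$

**Definition 4 (Admissibility).** A schedule is admissible if, for every $j<J$,

1. $C_j(0)\prec\Sigma-Q_j$, and
2. every maximizer $R$ of $\Phi_j$ satisfies $R\succ Q_{j+1}-Q_j$.

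Let $e(\alpha)$ be the infimum of the error over admissible schedules of cost at most $\alpha$.

**Theorem 1 (Sufficient Condition).** If $0<\alpha<\alpha'<1$, then $\limsup_n e_n(\alpha')\le e(\alpha)$.

**Theorem 2 (Necessary Condition).** If $0<\alpha<\alpha'<1$, then $\liminf_n e_n(\alpha)\ge e(\alpha')$.

Hence $e_n(\alpha)\to e(\alpha)$ at every continuity point of the nonincreasing function $e$.

*Remark.* The function $\Phi_0$ is the usual potential for randomly revealed labels. Condition 2 refers to global maximizers, so $Q_j$ may jump over a barrier of the potential. The queries that trigger the jump must be chosen from the information available before it.

The next two theorems evaluate the limit. In both, $n\to\infty$ first.

**Theorem 3 (Many Communities).** Take $k$ equal communities, with edge probabilities $p_{\rm in}$ within and $p_{\rm out}$ across them. Suppose that
$$\lambda:=\frac{n(p_{\rm in}-p_{\rm out})^2}{kp(1-p)}=c\ln k,\qquad 2<c<4 .$$
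As $k\to\infty$, $e(\alpha)\to1-\alpha$ if $\alpha<4/c-1$, and $e(\alpha)\to0$ if $\alpha>4/c-1$. Random queries attain both limits.

**Theorem 4 (One Small Community).** Take one community of relative size $\rho$, with edge probability $p_{\rm in}$ inside it and $p$ elsewhere. Put $\lambda=n\rho(p_{\rm in}-p)^2/(p(1-p))$. Fix $\epsilon>0$, and let $\rho\to0$ and $\lambda\to\infty$ with $\lambda\le4(1-\epsilon)\ln(1/\rho)$. Then
$$\frac1\rho\, e\Big(\frac{c}{\lambda\ln\lambda}\Big)\to\begin{cases}1,&c<1,\\0,&c>1.\end{cases}$$
Random queries leave error $(1-o(1))\rho$ whenever $\alpha\to0$.

For comparison, recovery without labels requires $\lambda\ge(4-o(1))\ln(1/\rho)$; see [7].

We close this section with some properties of the potential. Drop the index $j$ and put
$$T(R)=C(0)-C(R),\qquad \psi(R)=H(R)-H(0)+\tfrac12\langle C(0),R\rangle,\qquad \Gamma=\Sigma-Q-C(0).$$
Then $\Phi(R)=\psi(R)-\frac14\|R-\Gamma\|^2+\text{const}$. The I-MMSE identity gives $\nabla\psi=T/2\succeq0$. For $t>0$ and $X\succeq0$, define
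$$f(t,X)=\max_{R\succeq0}\Big\{\psi(R)-\frac{\|R-X\|^2}{4t}\Big\}.$$

**Lemma 1.** The function $\psi$ is convex. Moreover, if $R$ and $R'$ are maximizers at $(t,X)$ and $(t,X')$, then:

(a) $R=X+tT(R)$.

(b) If $B\succeq0$ and $X+B\preceq X'$, then $f(t,X+B)-f(t,X)\le\frac12\langle T(R'),B\rangle$.

(c) If $X\prec X'$, then $R-X\preceq R'-X'$.

*Proof.* By optimality, $N=R-X-tT(R)$ satisfies $N\succeq0$ and $\langle N,R\rangle=0$. Thus $\|N\|^2=-\langle N,X+tT(R)\rangle\le0$, proving (a).

Take deterministic beliefs $m_v$ whose empirical law tends to the law of $m$. Take independent vectors $x_v$, each distributed as the centered version of $\xi$ under $m_v$. Observe the products $\sqrt{t/n}\,\langle x_u,x_v\rangle$ in standard Gaussian noise, and each $x_v$ through channel $X$. By [19, Theorem 1.1 and Lemmas 2.2–2.3], the free energy of this model is convex in $X$, has nondecreasing gradient, and converges to
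$$\sup_{P\succeq0}\inf_{R\succeq0}\big\{\psi(R)+\tfrac12\langle P,X-R\rangle+\tfrac t4\|P\|^2\big\}.$$
At $t=0$ this shows that $\psi$ is convex. For $t>0$ the expression equals $f(t,X)$: choose $R=X+tP$ for one inequality, and $P=T(R)$ at a maximizer for the other.

Hence $f(t,\cdot)$ is convex with increasing differences, and $T(R)/2$ is a subgradient at $X$. This gives
$$\tfrac12\langle T(R),B\rangle\le f(t,X+B)-f(t,X)\le f(t,X')-f(t,X'-B)\le\tfrac12\langle T(R'),B\rangle,$$
which proves (b) and (c). ∎

## III. The Posterior under Adaptive Sampling

Consider a learner that works in $J$ rounds, with $J$ fixed. In round $j$ it makes arbitrary adaptive queries. It then queries a fresh *refresh set* $V_j$, which contains each node independently with probability $\eta$.

Let $\mathcal F_j$ be the information after round $j$, including $G$ and the learner's private coins. Let $S_j$ be the queried set and $\mu_j$ the posterior. Put
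$$\epsilon_n=(np(1-p))^{-1/2},\qquad A_{uv}=\omega\epsilon_n(G_{uv}-p),\qquad L_v=\sum_{u\ne v}A_{vu}\xi_{\sigma_u}.$$
Given $\sigma$, the $A_{uv}$ are independent and bounded by $\epsilon_n\to0$. They have mean $\langle\xi_{\sigma_u},\xi_{\sigma_v}\rangle/n$ and variance $(1+o(1))/n$. In particular, $\mathbb E|L_v|^2=O(1)$.

The learner's choices depend only on observed data, so
$$\mu_j(s)\propto\mathbf 1\{s=\sigma\text{ on }S_j\}\prod_v\pi_{s_v}\prod_{u<v}\big(1+A_{uv}\langle\xi_{s_u},\xi_{s_v}\rangle\big).\tag{1}$$

### A. Every learner follows a schedule

Let $\kappa_v^j$ be the law of $(\sigma_v,L_v)$ given $\mathcal F_j$, and let $\hat C_j=\operatorname{avg}_v\operatorname{Cov}(\xi_{\sigma_v}\mid\mathcal F_j)$.

**Lemma 2.** Fix $\eta\in(0,1)$ and $j\ge1$, and let $u,v$ be random distinct nodes. The following hold up to errors that vanish in expected bounded-Lipschitz distance.

(a) Given $\mathcal F_j$, the law of $(\sigma_u,L_u,\sigma_v,L_v)$ is $\kappa^j_u\otimes\kappa^j_v$.

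(b) Under $\kappa^j_v$, the law of $L_v$ given $\sigma_v$ is Gaussian with covariance $\hat C_j$.

*Proof.* We drop the index $j$.

*Step 1: pinning.* Realize $V$ as the first $N\sim\mathrm{Bin}(n,\eta)$ entries of a random ordering $w_1,\dots,w_n$. Let $U_v$ be a fixed finite quantization of $(\sigma_v,L_v)$. Condition on the ordering and on the information that precedes $V$. The chain rule gives
$$\sum_{i\le n-2}I(U_{w_n};\sigma_{w_{i+1}}\mid\sigma_{w_1},\dots,\sigma_{w_i})=O(1).$$
Since $\max_i\mathbb P(N=i)\to0$, the pair $(\sigma_v,L_v)$ is asymptotically independent of $\sigma_u$ given $\mathcal F$. Chebyshev's inequality then yields:

**(P)** For finitely many independent samples $s^1,s^2,\dots$ from $\mu$, and uniformly bounded $\mathcal F$-measurable functions $g_v$, the average $\operatorname{avg}_v g_v(s^1_v,s^2_v,\dots)$ is within $o_P(1)$ of its conditional mean.

The true labeling may serve as one of these samples.

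*Step 2: fresh rows.* Suppose that $u,v\in V$. For $s\sim\mu$, put $x_w=\xi_{s_w}-\mathbb E_\mu\xi_{s_w}$. Under $\mu$, the centered field of $v$ is $\sum_{w\notin V}A_{vw}x_w$.

Keep $\mu$ fixed and resample, given $\sigma$, the rows $(A_{uw})_{w\notin V}$ and $(A_{vw})_{w\notin V}$. For two independent samples $x,x'$, (P) gives
$$\operatorname{avg}\xi_{\sigma_w}x_w^\top\to0,\qquad\operatorname{avg}x_wx_w'^\top\to0,\qquad\operatorname{avg}x_wx_w^\top-\hat C\to0 .$$
Consider the joint characteristic function of the two centered fields under $\mu$. Its first two moments over the resampled rows are computed from these limits by the Lindeberg central limit theorem. They show that it converges in $L^2$ to the characteristic function of $N(0,\hat C)^{\otimes2}$.

*Step 3: the true rows.* Choose $\lfloor|V|/8\rfloor$ random disjoint pairs in $V$, with union $V'$. With high probability (w.h.p.), $V'$ contains at most half of each label class of $V$. Condition on $\sigma$, $V$ and such a choice of pairs.

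By (1), $\mu$ is a function of
$$\mathcal D=\big(G[V^c],\ (N_{wa})_{w\notin V,\,a\in[k]},\ S\big),$$
where $N_{wa}$ counts the neighbors of $w$ in $V$ with label $a$.

A binomial variable with variance $z$ has entropy $\frac12\ln(1+z)+O(1)$. Revealing the rows of $V'$ therefore lowers the entropy of each $N_{wa}$ by $O(1)$. However $S$ was chosen, its entropy is at most $n\ln2$. So the rows of $V'$ have mutual information $O(n)$ with $\mathcal D$. These rows are independent, and hence a random one of the pairs has mutual information $O(1/\eta)$ with $\mathcal D$.

Any two laws $P,P'$ and any event $E$ satisfy
$$P(E)\le\frac{\mathrm{KL}(P\|P')+\ln2}{\ln(1/P'(E))}.$$
Thus the conclusion of Step 2 holds for the true rows of two random nodes of $V$.

*Step 4: arbitrary nodes.* For random $u,v\in[n]$, the triple $(V\cup\{u,v\},u,v)$ is within $o(1)$ in total variation of $V$ together with two of its random elements. Therefore, given $\mathcal F$, $\sigma_u$ and $\sigma_v$, the two fields are asymptotically independent Gaussians. Their covariance $\hat C'$ is the analogue of $\hat C$ under this conditioning.

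The same comparison gives $\mathbb E\operatorname{tr}(\hat C-\hat C')\to0$. This quantity is the mean squared change of the posterior means, so $\hat C'-\hat C\to0$. Finally, Step 1 removes the dependence of $(\sigma_v,L_v)$ on $\sigma_u$, and symmetrically. ∎

Lemma 2 and (P) hold for every sequence of learners, and hence uniformly over learners. They therefore remain true when $\eta=\eta_n\to0$ slowly enough. We fix such a sequence, so that the refresh sets cost $o(n)$ queries.

Let $\tau_v$ be the round in which $v$ is first queried. Let $\Pi_n$ be the empirical law of $(\sigma_v,L_v,\tau_v,\kappa_v^1,\dots,\kappa_v^J)$. If the learner uses i.i.d. node coins $\zeta_v^0,\dots,\zeta_v^J$, include them too.

The $\Pi_n$ are tight. Pass to a subsequence along which they converge in distribution to a random law $\Pi$. Under $\Pi$, let $\mathcal G_j$ be generated by $\kappa^i$, $\zeta^i$ and $\mathbf 1\{\tau\le i\}$ for $i\le j$. Let $m_j$ be the label marginal of $\kappa^j$, with $m_0=\pi$.

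**Proposition 1.** Almost every $\Pi$ carries a schedule $(Q_j,Y_j,\tau)$ with beliefs $m_j$. The variable $Y_j$ is $\mathcal G_j$-measurable, and $Y_{j+1}-Y_j$ is independent of $\mathcal G_j$ given $\sigma$. Moreover,
$$C_j(0)=\Sigma-Q_j\qquad(j\ge1).\tag{2}$$

*Proof.* Four properties hold under almost every $\Pi$.

1. We have $\sigma\sim\pi$, and $L$ is an output of channel $\Sigma$. This follows from the central limit theorem for pairs of rows.
2. The law of $(\sigma,L)$ given $\mathcal G_j$ is $\kappa^j$. Indeed, by Lemma 2(a), $\operatorname{avg}_v\phi_v\,(g(\sigma_v,L_v)-\kappa_v^j(g))\to0$ in $L^2$ for bounded $\mathcal F_j$-measurable $\phi_v$ and bounded Lipschitz $g$.
3. Under $\kappa^j$, the law of $L$ given $\sigma=a$ is $N(z_a,C)$ for some $z_a$, where $C=\mathbb E\operatorname{Cov}(\xi\mid\mathcal G_j)$. This is Lemma 2(b).
4. On $\{\tau>j\}$, the law of $\sigma$ given $L$ under $\kappa^j$ is $\mathrm{post}(L,\Sigma)$. To see this, condition (1) on all labels except $\sigma_v$, expand the logarithm, and use $\sum_uA_{vu}^2\xi_{\sigma_u}\xi_{\sigma_u}^\top\to\Sigma$.

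For $j\ge1$, set $Q_j=\Sigma-C$. For all $j$, define $Y_j$ by
$$\mathbb E[L\mid\mathcal G_j,\sigma]=Y_j+(\Sigma-Q_j)\xi.\tag{3}$$
Given $(\mathcal G_j,\sigma)$, the field $L$ is Gaussian with covariance $\Sigma-Q_j$. This includes $j=0$. Apply the tower property to its characteristic function at steps $j$ and $j+1$. It shows that $Q_{j+1}\succeq Q_j$, and that $Y_{j+1}-Y_j$ is, given $(\mathcal G_j,\sigma)$, an output of channel $Q_{j+1}-Q_j$.

If $\mathbb P(\tau>j)>0$, then $C\succ0$ by property 4. Compare the Gaussian likelihood ratios in property 3 with property 4. The linear terms show that $z_a-C\xi_a$ does not depend on $a$. The constant terms then give $m_j=\mathrm{post}(Y_j,Q_j)$ on $\{\tau>j\}$. On $\{\tau\le j\}$ the label is known. In both cases $Y_j$ is $\mathcal G_j$-measurable.

Finally, $\mathbb P(\tau>j\mid\sigma,Y_0,\dots,Y_J)$ does not depend on the increments after step $j$. By Bayes' rule it does not depend on $\sigma$ either, because conditioning on $\tau>j$ leaves the posterior $\mathrm{post}(Y_j,Q_j)$ unchanged. So $\tau$ is a randomized stopping time. ∎

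### B. Entropy and global stability

Equation (2) can have several solutions. The next proposition determines when the posterior jumps between them.

**Proposition 2.** For almost every $\Pi$:

(a) $\Phi_j(0)=\max\Phi_j\ge0$ for $1\le j\le J$.

(b) $\Phi_{j+1}(0)\ge\max\Phi_j-\mathbb E[-\ln m_j(\sigma);\,\tau=j+1]$ for $0\le j<J$.

*Proof.* Fix $j\ge1$, drop it from the notation, and write $m_v$ for the marginals of $\mu$. Let $s=(s^1,\dots,s^\ell)$ consist of independent samples from $\mu$, where $\ell$ is a large constant. Constants in $O(\cdot)$ do not depend on $\ell$.

*Step 1: orbits.* Let $w_v$ be the empirical distribution of $s_v^1,\dots,s_v^\ell$. Let $X_v\in\mathbb R^{\ell r}$ stack the vectors $\xi_{s_v^i}-\operatorname{avg}_{i'}\xi_{s_v^{i'}}$. Put
$$\mathcal E(s)=\sum_{u<v}A_{uv}\langle X_u,X_v\rangle,\qquad N=\frac1n\sum_{u<v}\langle X_u,X_v\rangle^2 .$$
The *orbit* $\mathcal O$ of $s$ is obtained by permuting nodes that have equal $w_v$. There are $e^{O(n\ln\ell)}$ orbits, and $N$ is constant on each. We claim that w.h.p.
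$$N=\tfrac{\ell-1}2\,n\|\hat C\|^2+o(n),\qquad\mathcal E(s)=N+o(n),\qquad\ln|\mathcal O|=\ell\sum_vH(m_v)+O(n\ln\ell).\tag{4}$$

The first estimate follows from (P), which gives
$$\operatorname{avg}X_vX_v^\top=(I-\mathbf 1\mathbf 1^\top/\ell)\otimes\hat C+o_P(1).\tag{5}$$

For the second, write
$$\mathcal E(s)=\frac1{2\ell}\sum_{i\ne i'}\sum_v\langle\xi_{s_v^i}-\xi_{s_v^{i'}},L_v(s^i)\rangle .$$
By Lemma 2(a) and uniform integrability, each inner sum divided by $n$ tends to $\mathbb E_\Pi\langle\xi-\mathbb E[\xi\mid\mathcal G],L\rangle$. By (2) and (3), this equals $\|C(0)\|^2$.

For the third, use Stirling's formula and (P). They show that $n^{-1}\ln|\mathcal O|$ is asymptotically the conditional entropy of a word drawn from $m_v^{\otimes\ell}$, with $v$ uniform, given its empirical distribution. That distribution is sufficient for $v$ and has entropy $O(\ln\ell)$.

Bernstein's inequality and a union bound over the $k^n$ labelings also give, uniformly in $b_{uv}=\langle\xi_{s_u},\xi_{s_v}\rangle$,
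$$\sum_{u<v}\ln(1+A_{uv}b_{uv})=\sum_{u<v}\Big(A_{uv}b_{uv}-\frac{b_{uv}^2}{2n}\Big)+o_P(n).\tag{6}$$
By (1), $\mu^{\otimes\ell}$ is therefore proportional to $e^{\mathcal E+o(n)}$ on each orbit that meets its support. This description no longer involves the learner.

*Step 2: uniform concentration.* Let $F(\beta)=\ln\operatorname{avg}_{\mathcal O}e^{\beta\mathcal E}$. Let $\bar F(\beta)$ be its mean when the $A_{uv}$ are replaced by independent $N(0,1/n)$ variables. Put $\epsilon=\ell^{-1/8}$. We claim that w.h.p., simultaneously for all orbits with $N=O(\ell n)$,
$$F(\beta)=\bar F(\beta)+O(\ell^{3/4}n),\qquad\beta\in\{1,1+\epsilon\}.\tag{7}$$

First let $G$ be an Erdős–Rényi graph of density $p$. The third derivatives of $F$ in $A$ are bounded, so Lindeberg's replacement gives $\mathbb EF=\bar F+o(n)$.

Jensen's inequality gives $|\nabla_AF|^2\le\beta^2nN$. Thus the changes $D_eF$ caused by flipping single edges satisfy $\max_e|D_eF|=o(1)$ and $\sum_e(D_eF)^2=O(\epsilon_n^2\ell n^2)$. We use the inequality [20]
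$$\operatorname{Ent}(e^g)\le p(1-p)\,\mathbb E\sum_e(D_eg)^2e^{|D_eg|}e^g .$$
Herbst's argument then bounds the probability that $|F-\mathbb EF|>\ell^{3/4}n$ by $2e^{-\Omega(\sqrt\ell\,n)}$.

For large $\ell$, this survives the union bound over orbits. It transfers to the SBM by Cauchy–Schwarz, since the likelihood ratio has second moment $e^{O(n)}$. This proves (7).

*Step 3: the gap to the annealed value.* Put $\Delta(\beta)=\beta^2N/2-\bar F(\beta)\ge0$ and $\varphi_s=(\langle X_u,X_v\rangle/\sqrt n)_{u<v}$. For a standard Gaussian vector $W$, let
$$Z(W)=\operatorname{avg}_{s\in\mathcal O}e^{\beta\langle W,\varphi_s\rangle-\beta^2N/2}.$$
Let $\bar\varphi$ be the mean of $\varphi_s$ under the corresponding Gibbs measure. Integration by parts gives $\Delta'(\beta)=\beta\,\mathbb E|\bar\varphi|^2$.

Draw $W$, and then draw $s$ from the Gibbs measure. By symmetry, $s$ is uniform on $\mathcal O$. Given $s$, the vector $W$ therefore has density $1/Z$ with respect to $N(\beta\varphi_s,I)$, and its relative entropy is $\Delta(\beta)$. The Gaussian logarithmic Sobolev inequality [21] gives
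$$\Delta(\beta)\le\tfrac12\beta^2\,\mathbb E|\bar\varphi|^2=\tfrac12\beta\Delta'(\beta).$$
Thus $\Delta(\beta)/\beta^2$ is nondecreasing.

Return to the posterior samples. Markov's inequality within the orbit gives $\epsilon\,\mathcal E(s)\le F(1+\epsilon)-F(1)+n$ w.h.p. With (4) and (7), we obtain
$$2\epsilon\Delta(1)\le\Delta(1+\epsilon)-\Delta(1)\le\epsilon^2N/2+O(\ell^{3/4}n).$$
Hence $\Delta(1)=O(\ell^{7/8}n)$.

*Step 4: the entropy formula.* W.h.p. the orbit of $s$ has posterior mass $e^{-O(n\ln\ell)}$. Therefore
$$-\sum_i\ln\mu(s^i)=\ln|\mathcal O|+F(1)-\mathcal E(s)+O(n\ln\ell)=\ell n\Big(\operatorname{avg}H(m_v)-\tfrac14\|\hat C\|^2+O(\ell^{-1/8})\Big).$$
Suppose that a single sample deviated from this value by a fixed amount, in one direction, with nonvanishing probability. By conditional independence, all $\ell$ samples would do so with nonvanishing probability. That is impossible for large $\ell$. So, jointly with $\Pi_n\to\Pi$,
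$$-n^{-1}\ln\mu_j(\sigma)\to\Phi_j(0).\tag{8}$$
In particular, $\Phi_j(0)\ge0$.

*Step 5: stability.* For any bounded random vectors $X_v$ and any $\mathbf R\succeq0$, the interpolation bound [18] reads
$$I\Big(X;\big(\tfrac{\langle X_u,X_v\rangle}{\sqrt n}+W_{uv}\big)_{u<v}\Big)\le I\big(X;(\mathbf RX_v+\mathbf R^{1/2}W_v)_v\big)+\frac n4\,\mathbb E\|\operatorname{avg}X_vX_v^\top-\mathbf R\|^2.\tag{9}$$
To verify it, add diagonal observations of noise variance $2$, and give the two experiments strengths $t$ and $1-t$. The derivative of the mutual information is the last term of (9) minus $\frac n4\mathbb E\|\operatorname{avg}X_vX_v'^\top-\mathbf R\|^2$, where $X'$ is a posterior sample.

Apply (9) with $X$ uniform on $\mathcal O$ and $\mathbf R=I_\ell\otimes R$. The left side equals $N/2-\mathbb E\ln Z(\varphi_s+W)$, with $\beta=1$. The function $\ln Z$ is $\sqrt N$-Lipschitz, and its mean under the conditional law of Step 3 is $-\Delta(1)$. Talagrand's transport inequality [21] therefore gives
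$$\mathbb E\ln Z(\varphi_s+W)\le\sqrt{2N\Delta(1)}=O(\ell^{15/16}n).$$

Let $I_w(R)$ be the information carried by channel $R$ with input law $w$. The first term on the right of (9) is at most $\ell\sum_vI_{w_v}(R)$, because the channel is memoryless and $I_w$ is concave in $w$.

Divide by $\ell n$ and use (5). Let $n\to\infty$ and then $\ell\to\infty$, so that $w_v$ approaches $m_v$. We get
$$\tfrac14\|C(0)\|^2\le H(0)-H(R)+\tfrac14\|C(0)-R\|^2.$$
By (2), this says $\Phi_j(R)\le\Phi_j(0)$. Taking a countable dense set of $R$ proves (a).

*Step 6: the entropy spent in a round.* Before any query, (6) and Lindeberg's replacement show that $I(\sigma;G)$ is within $o(n)$ of its Gaussian counterpart, as in [3], [5]. By (9), $H(\sigma\mid G)\ge n\max\Phi_0-o(n)$.

Flipping an edge changes $\ln\mu_0(\sigma)$ by $O(\epsilon_n)$. Changing a label changes its conditional mean given $\sigma$ by $O(1)$. So its variance is $O(n)$, and
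$$-n^{-1}\ln\mu_0(\sigma)\ge\max\Phi_0-o_P(1).\tag{10}$$

The conditional probability of the answers in round $j+1$ is $\mu_j(\sigma)/\mu_{j+1}(\sigma)$. Answering each new query from the marginal $m_v$ of $\mu_j$ defines another distribution on answer strings. Markov's inequality for the ratio of the two gives
$$\ln\mu_{j+1}(\sigma)-\ln\mu_j(\sigma)\le-\sum_{v:\,\tau_v=j+1}\ln m_v(\sigma_v)+o_P(n).$$
The summands have bounded second moments, so we may pass to the limit. Together with (8), (10) and (a), this proves (b). ∎

## IV. Sufficient Condition

The learner will imitate a given admissible schedule. Its true posterior may run ahead of the schedule, and we must show that it never falls behind in any direction. Proposition 2 compares the current state only with larger matrices. The next lemma supplies the missing comparison.

**Lemma 3 (Comparison).** Let $\Gamma\succeq0$ and $R'=\Gamma+T(R')$. Suppose that $\Phi(R)\le\Phi(R')$ for all $R\succeq R'$. Then some global maximizer of $\Phi$ is $\preceq R'$.

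*Proof.* For $Z\succeq-R'$, put $\tilde\psi(Z)=\psi(R'+Z)-\psi(R')-\frac12\langle T(R'),Z\rangle$. Then $\Phi(R'+Z)-\Phi(R')=\tilde\psi(Z)-\|Z\|^2/4$. For $0<t<1$, define
$$u(t)=\max_Z\Big\{\tilde\psi(Z)-\frac{\|Z\|^2}{4t}\Big\},\qquad\bar u(t)=\max_{Z,\,D\succeq0}\Big\{\tilde\psi(Z)-\frac{\|Z-D\|^2}{4t}-\frac{\|D\|^2}{4(1-t)}\Big\}.$$
The optimal $D$ for a given $Z$ is $(1-t)Z_+$. Hence
$$\bar u(t)=\max_Z\Big\{\tilde\psi(Z)-\frac{\|Z_+\|^2}4-\frac{\|Z_-\|^2}{4t}\Big\}.$$
Both functions are locally Lipschitz, and $\bar u\ge u\ge0$. The hypothesis gives $\bar u(t)\to0$ as $t\downarrow0$.

For fixed $D$, maximizing over $Z$ is the problem defining $f(t,X)$ at $X=\Gamma+(1-t)T(R')+D$. Take an optimal $D$, apply Lemma 1(c) to $0$ and $D+\epsilon I$, and let $\epsilon\downarrow0$ along a subsequence. This gives an optimal pair $(Z,D)$ such that, for every maximizer $Z^0$ in $u(t)$,
$$tZ_+-Z_-=Z-D\succeq Z^0 .$$
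The norm of the negative part is the distance to the semidefinite cone, so $\|Z_-\|\le\|Z^0_-\|$. By the envelope theorem, for almost every $t$,
$$(\bar u-u)'(t)=\frac{\|Z_-\|^2-\|Z^0\|^2}{4t^2}\le-\frac{\|Z_+^0\|^2}{4t^2}.$$
Since $\bar u-u$ is nonnegative and starts from zero, $Z^0\preceq0$ for almost every $t$. Let $t\uparrow1$ and take a limit point. ∎

Fix an admissible schedule of cost at most $\alpha$. Let $\phi_j(Y_0,\dots,Y_j)$ be its conditional probability of stopping at step $j$. A small $L^1$ change of the $\phi_j$ changes the potentials uniformly little, and so preserves the strict inequalities in Definition 4. We may therefore take the $\phi_j$ continuous, at an arbitrarily small change in cost and error.

**Algorithm 1 (Sampling by a schedule).** Set $Y_{v,0}=0$ for all $v$. For $j=0,\dots,J$:

1. Query each unqueried node $v$ with probability $\phi_j(Y_{v,0},\dots,Y_{v,j})$. Then query a refresh set. If $j=J$, output the modes of the posterior marginals.
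2. Compute the posterior marginals $m_v$ and $\hat Q=\Sigma-\hat C_{j+1}$. For unqueried $v$, fit $y_v$ and a constant by least squares in
$$\ln(m_v(a)/\pi_a)=\langle\xi_a,y_v\rangle-\tfrac12\xi_a^\top\hat Q\xi_a+\text{const}.$$
3. Put $D=\hat Q-Q_j$ and $E=Q_{j+1}-Q_j$. Abort unless $D\succ E$. With fresh standard Gaussians $W_v$, set
$$Y_{v,j+1}=Y_{v,j}+ED^{-1}(y_v-Y_{v,j})+(E-ED^{-1}E)^{1/2}W_v .$$

*Proof of Theorem 1.* Let $(Q'_j,Y'_j)$ be the limiting schedule that Proposition 1 assigns to this learner. Here $\zeta^j$ consists of the coins first used after round $j$. We show by induction that, in the limit:

- the label, the simulated $Y_0,\dots,Y_j$, and the decisions based on them have the law prescribed by the target schedule;
- given all of these, $Y'_j-Y_j$ is an output of channel $Q'_j-Q_j$.

For nodes already queried, we continue the simulated process in the analysis by using $Y'$ in place of $y$.

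The claim is trivial for $j=0$. Assume it for $j$. By Proposition 1, $Y'_{j+1}-Y_j$ is then a fresh output of channel $R'=Q'_{j+1}-Q_j$. So the true belief after round $j+1$ is the target belief $m_j$ updated through channel $R'$.

In terms of the target potential $\Phi_j$, equation (2) now says $R'=\Gamma+T(R')$. Proposition 2(a) says that $\Phi_j(R)\le\Phi_j(R')$ for $R\succeq R'$. Lemma 3 and admissibility give $R'\succ Q_{j+1}-Q_j$.

Thus w.h.p. the algorithm does not abort, and its operations are almost surely continuous at the limit. Step 3 splits an output of channel $D=R'$ into conditionally independent outputs of channels $E$ and $D-E$. This proves the claim for $j+1$.

The queried fraction therefore converges in probability to the cost of the schedule, so truncating at $\alpha'n$ queries has vanishing effect. The posterior modes do at least as well as the modes of the simulated beliefs, whose error converges to that of the schedule. ∎

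## V. Necessary Condition

We show that the schedule followed by an arbitrary learner becomes admissible once a few random queries are added.

*Proof of Theorem 2.* Cut the learner's queries into $J$ equal rounds, and put $\delta=\alpha/J$. Add refresh sets, which the learner ignores. Its error is at least the Bayes error given $\mathcal F_J$. Along a subsequence, the latter converges to the mean error of the schedule carried by $\Pi$.

Fix $0<\gamma<\min(\alpha'-\alpha,1/2)$. Modify the schedule by also querying at step $0$, independently, with probability $\gamma$. The cost is at most $\alpha'$, and the error does not increase. It suffices to prove that the modified schedule is admissible for small $\delta$, uniformly in $\Pi$.

Fix $j<J$. In the unmodified schedule, write $C=C_j(0)$, $R_j=Q_{j+1}-Q_j$ and $P=T(R_j)$. We have
$$\Phi_j(R_j)\ge\max\Phi_j-O(\sqrt\delta),\qquad R_j=\Gamma+P+O(\delta),\qquad C-P\succeq c_0I,\tag{11}$$
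with constants that depend only on the model and $\alpha$.

- The first estimate follows from $\Phi_j(R_j)\ge\Phi_{j+1}(0)$, Proposition 2(b) and Cauchy–Schwarz.
- The second follows from (2), because $C_j(R_j)=C_{j+1}(0)+O(\delta)$.
- For the third, property 4 in the proof of Proposition 1 gives $C-P\succeq C_{j+1}(0)\succeq\mathbb E[\operatorname{Cov}(\xi\mid L);\tau=\infty]$. Here $\operatorname{Cov}(\xi\mid L)$ is positive definite with a fixed law, and $\mathbb P(\tau=\infty)\ge1-\alpha$.

Put $t=1-\gamma$. The modification replaces $C$ by $tC\prec C\preceq\Sigma-Q_j$, so condition 1 holds. Up to a constant, the new potential is
$$t\Big(\psi(R)-\frac{\|R-X'\|^2}{4t}\Big),\qquad X'=\Gamma+\gamma C .$$
Let $R^*$ be any of its maximizers.

Set $X=\Gamma+\gamma P$ and $B=\gamma c_0\,zz^\top$ for a unit vector $z$. Then $X+B\preceq X'$. Convexity of the squared norm gives $\|R-\Gamma\|^2\le\|R-X\|^2/t+\gamma\|P\|^2$. By (11),
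$$f(t,X)\le f(1,\Gamma)+\tfrac\gamma4\|P\|^2\le\psi(R_j)-\tfrac t4\|P\|^2+O(\sqrt\delta).$$
Testing with $R=R_j+B$ and using convexity of $\psi$ gives
$$f(t,X+B)\ge\psi(R_j)+\tfrac12\langle P,B\rangle-\tfrac t4\|P\|^2-O(\delta).$$
Since $z$ is arbitrary, Lemma 1(b) yields $T(R^*)\succeq P-O(\sqrt\delta/\gamma)I$. By Lemma 1(a),
$$R^*=\Gamma+\gamma C+tT(R^*)\succeq R_j+\big(\gamma c_0-O(\sqrt\delta/\gamma)\big)I .$$
For small $\delta$, this is condition 2. ∎

## VI. Two Explicit Thresholds

### A. Proof of Theorem 3

Here $\xi_a=\theta(e_a-\mathbf 1/k)$ and $\lambda=\theta^4/k$. Consider a schedule given by Proposition 1. At each step, put
$$x_a=\mathbb P(\tau\le j\mid\sigma=a),\qquad q_a=\mathbb E[m_j(a)\mid\sigma=a]\ge x_a .$$
By (2),
$$g_{ab}:=\xi_a^\top Q_j\xi_b=\lambda\big(\mathbb E[m_j(b)\mid\sigma=a]-1/k\big).$$
So $q_a$ is nondecreasing in $j$, and $\sum_b(g_{ab})_+\le\lambda$.

Let $\mathbb P_0$ be the law with driftless $Y$ and the same stopping rule. The likelihood ratio of label $a$ against $\mathbb P_0$ is $\Lambda_a=\exp(\langle\xi_a,Y_j\rangle-g_{aa}/2)$.

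*Entropy bound.* Given $\sigma=a$, simultaneously for all steps,
$$-\ln\mathrm{post}_a(Y_j,Q_j)=\ln\sum_b\frac{\Lambda_b}{\Lambda_a}\le(1-cq_a/2)_+\ln k+o(\ln k),\tag{12}$$
with the error measured in mean. At a fixed step this follows from three facts:

- At most $\lambda$ labels have $g_{ab}>1$, and each ratio $\Lambda_b/\Lambda_a$ has mean $1$.
- The remaining $\Lambda_b$ have total mean $O(k)$.
- $\ln\Lambda_a$ is Gaussian with mean $g_{aa}/2$ and variance $g_{aa}$.

The resulting error is $O(\sqrt\lambda)$. To cover all steps, divide them into $O(\lambda^{1/4})$ intervals on which $q_a$ varies by at most $\lambda^{-1/4}$. On each interval, apply the maximal inequality to the positive martingale $\sum_b\Lambda_b/\Lambda_a$.

The diagonal entries of $C_j(0)$ give $\|C_j(0)\|^2\ge\lambda\operatorname{avg}_a(1-q_a)^2$. Hence
$$\frac{\Phi_j(0)}{\ln k}\le\operatorname{avg}_ah(x_a,q_a)+o(1),\qquad h(x,q)=(1-x)(1-cq/2)_+-\tfrac c4(1-q)^2.\tag{13}$$
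For $q\le2/c$, we have $h(x,q)=h(x)-\frac c4(q-x)^2$, where
$$h(x)=(1-x)\big(1-c(1+x)/4\big),\qquad h'(x)=-(1-cx/2).$$
This function changes sign at $\alpha_*=4/c-1<2/c$.

*Above $\alpha_*$.* For random queries, $x_a=\alpha$ and $h(\alpha)<0$. Since $\Phi_1(0)\ge0$, (13) forces $\operatorname{avg}q_a\to1$. The error is at most $1-\operatorname{avg}q_a$, so it vanishes.

*Below $\alpha_*$.* Fix $\alpha<\alpha_1<\alpha_*$ and a small $\epsilon>0$. Cut an arbitrary learner into rounds so short, depending on $k$, that each $x_a$ and $\mathbb P_0(\tau\le j)$ change by $o(1)$ per step. Let $j$ be the last step with $x:=\mathbb P_0(\tau\le j)\le\alpha_1$.

Let $i_a\le j$ be the last step at which $q_a\le2/c-\epsilon$, and let $z_a$ be the value of $x_a$ at that step. Call $a$ *light* if $i_a=j$, and *heavy* otherwise.

We first show that the learner cannot direct its queries toward particular communities. For every set $\mathcal A$ of labels,
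$$\frac1k\sum_{a\in\mathcal A}(\Lambda_a(i_a)-1)\to0\quad\text{in }L^1(\mathbb P_0).\tag{14}$$
This is a soft-covering estimate in the sense of [22]. Truncating each ratio at $k^{1-c\epsilon/4}$ loses $o(1)$ of its mean. For $i_a\le i_b$, the truncated cross moment is at most $\min(e^{g_{ab}(i_a)},k^{1-c\epsilon/4})$. For each $a$, at most $\lambda^2$ labels have $g_{ab}(i_a)>1/\lambda$. So the variance vanishes, proving (14).

Now $z_a\le\mathbb E_0[\Lambda_a(i_a);\tau\le j]$, with equality for light labels. By (14), all but $o(k)$ labels satisfy $z_a\le x+o(1)$, and $z_a=x+o(1)$ if they are light.

Sum Proposition 2(b) over the steps, starting from $\Phi_0(0)\ge h(0)\ln k$. By (12) and $q_a\ge x_a$, label $a$ contributes at most $(h(0)-h(z_a)+O(\epsilon)+o(1))\ln k$ to the average entropy spent. Thus
$$\Phi_j(0)/\ln k\ge\operatorname{avg}h(z_a)-O(\epsilon)-o(1).$$
Heavy labels have $h(x_a,q_a)\le c\epsilon/2$. Comparing with (13) gives
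$$\operatorname{avg}_a\Big[\mathbf 1_{\rm heavy}\,h(z_a)+\mathbf 1_{\rm light}\,\tfrac c4(q_a-x_a)^2\Big]\le O(\epsilon)+o(1).$$
Since $h(\alpha_1)>0$, only a fraction $O(\epsilon)+o(1)$ of the labels are heavy. Consequently $\operatorname{avg}(q_a-x_a)=O(\sqrt\epsilon)+o(1)$.

If $j<J$, then $x=\alpha_1-o(1)$ and the cost exceeds $\alpha$, which is impossible. So $j=J$. By Cauchy–Schwarz,
$$\mathbb E[\max_am_J(a);\tau=\infty]\le\big(\operatorname{avg}(q_a-x_a)\big)^{1/2}.$$
Letting $\epsilon\to0$ shows that the error is at least $1-\alpha-o(1)$. Any $\alpha n$ queries attain this value. Theorems 1 and 2 transfer both conclusions to $e$. ∎

### B. Proof of Theorem 4

Here $\xi=\theta$ for members and $\xi=0$ otherwise, and $\lambda=\rho\theta^4$. Write $\mathbb P_1$ and $\mathbb P_0$ for the two conditional laws. On the clock $t=\theta^2Q$, the process $W=\theta Y$ is a Brownian motion with drift $1$ or $0$. Its likelihood ratio is $\Lambda_t=e^{W_t-t/2}$.

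Put $x_j=\mathbb P_1(\tau\le j)$. Let $q_j(t)$ be the $\mathbb P_1$-mean of the membership belief $m_j$, updated to clock $t$. Then
$$\frac{d\Phi_j}{dt}=\frac\rho2\Big(q_j(t)-\frac t\lambda\Big),\qquad x_j\le q_j(t)\le x_j+\mathbb E_1\min(1,2\rho\Lambda_t).$$
In particular, maximizers satisfy $t=\lambda q_j(t)\le\lambda$. Write $\ell=\ln\lambda$ and $M=\ln(1/\rho)$.

*Lower bound.* For $t\le t_*:=(2-\epsilon)M$, the moment of order $\epsilon/4$ gives $q_j(t)\le x_j+\zeta$, where $\zeta=2\rho^{\epsilon^2/16}$. We claim that every admissible schedule satisfies
$$t_{j+1}\le\lambda(x_j+\zeta)\quad\text{whenever }x_j\le\epsilon/8.\tag{15}$$
By induction, $t_j\le\lambda(\epsilon/8+\zeta)$. For $t_*\le t\le\lambda$, integration gives
$$\tfrac2\rho\big(\Phi_j(t)-\Phi_j(t_j)\big)\le\lambda(x_j+\zeta)+\tfrac{t_j}2+\tfrac\lambda2-t_*\le(6\zeta-\epsilon/4)M<0 .$$
So every maximizer lies below $t_*$, and (15) follows.

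The error is at least $\rho(1-q_J(t_J))$. By (15), it is $(1-o(1))\rho$ whenever $x_J\to0$. This proves the assertion about random queries, for which the schedule constructed in Section V has $x_J\le\alpha+\gamma$.

Now suppose that $x_J$ is bounded away from zero. Fix $K$ and $\gamma>0$. By (15), uniformly for $s\le K$,
$$\mathbb P_1(t_\tau\le s/\ell)\ge\frac{s-o(1)}{\lambda\ell}.$$
The reflection principle on a fixed fine grid shows that $W_{s/\ell}\le\sqrt{2s}+\gamma$ for all $s\le K$, outside an event of $\mathbb P_1$-probability $\lambda^{-1-\Omega(1)}$. The cost is therefore at least
$$(1-\rho)\,\mathbb E_1[\Lambda_{t_\tau}^{-1};\tau<\infty]\ge\frac{e^{-\gamma}-o(1)}{\lambda\ell}\int_0^Ke^{-\sqrt{2s}}\,ds .$$
Let $\gamma\to0$ and $K\to\infty$. The integral tends to $1$, which proves the case $c<1$.

*Upper bound.* Fix a small $\gamma>0$. Take $t_j=j\gamma/\ell$ and $J=\lceil16\ell^2/\gamma\rceil$.

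- At step $0$, query with probability $2\gamma/(\lambda\ell)$.
- For $0<j<J$, query only when $W_{t_j}\ge t_j+(1-\gamma)\sqrt{2t_j\ell}$, thinning so that $\mathbb P_1(\tau=j)=\gamma/(\lambda\ell)$.
- At step $J$, query whenever $W_{t_J}\ge t_J/2$.

The thinning is possible because the event has $\mathbb P_1$-probability $\lambda^{-(1-\gamma)^2+o(1)}$, whereas $x_{J-1}=O(\ell/\lambda)$. Since $\lambda x_j>t_{j+1}$, the schedule is admissible.

By the Gaussian tail bound, its error is at most $\rho\lambda^{-2}$. Its cost is at most
$$\rho+\lambda^{-2}+\frac\gamma{\lambda\ell}\Big(2+\sum_{j\ge1}e^{-(1-\gamma)\sqrt{2j\gamma}}\Big)=\frac{1+O(\gamma)+o(1)}{\lambda\ell}.$$
This proves the case $c>1$. ∎

## VII. Conclusion

We determined the optimal trade-off between label queries and error for assortative and disassortative block models of diverging degree, including those with first-order transitions. The benefit of choosing the labels depends sharply on the community structure: it is negligible for many equal communities and unbounded for one small community.

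The proof uses the semidefinite form of the interaction in the interpolation bound and in Lemma 3, so it does not cover models that mix assortative and disassortative directions. It also leaves open the best error achievable in polynomial time when the potential has a barrier.
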